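# Can Biased Regressions Bracket a Structural Coefficient?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A researcher who wants the coefficient β of X in the structural equation for Y, and is unsure what to control for, often runs many regressions and reports their range, median or mean. Spirtes, Richardson, Meek, Scheines and Glymour (1998) showed how to tell from the path diagram of a linear structural equation model (SEM) whether a single regression is consistent. They also showed that including a control is no safer than omitting it. This leaves open the possibility that a *list* of regressions is safe although none of its members is.

In this paper we ask whether a path diagram can entail that biased regressions fall on both sides of β, with no assumption about the signs or sizes of the parameters. There are three problems.

• **How evenly can a diagram force the biases to be divided?** Among any N inconsistent regressions, some values of the parameters make at least (N + √N)/2 err in the same direction. This bound is attained exactly when N is a power of 4. So three inconsistent regressions are never guaranteed to bracket β, but four can be. For large N, a diagram can force almost exactly half of the regressions to lie on each side of β, although every one of them is biased.

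• **Can the lists used in practice have this property?** Nested sequences of confounded regressions cannot, and neither can the list of all subsets of a set of controls. In the second case all of the regressions can nearly agree on the same wrong answer, with partial correlations near 1.

• **Is there a test, like d-separation, for arbitrary lists?** There is no polynomial-time test unless P = NP.

Section 2 gives an example and describes earlier work. Section 3 states the main theorems, and section 4 treats particular kinds of lists. The proofs are in section 6.

## 2. Problems in Combining Regressions

For a set **S** of controls, let

$$b_{\mathbf S}=\mathrm{Cov}(X,Y\mid \mathbf S)/\mathrm{Var}(X\mid \mathbf S)$$

be the population coefficient of X in the regression of Y on X and **S**. Its **bias** is $b_{\mathbf S}-\beta$. The regression **overshoots** if the bias is positive and **undershoots** if it is negative.

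### 2.1. Four Biased Regressions

Figure 1 shows the "butterfly" studied by Ding and Miratrix (2015), with intermediate variables P′ and Q′ added.

$$X\leftarrow P\rightarrow Z\leftarrow Q\rightarrow Y,\qquad X\leftarrow P'\leftarrow Z\rightarrow Q'\rightarrow Y,\qquad X\xrightarrow{\ \beta\ }Y$$

Figure 1

Suppose that each of four studies controls for one of P, P′ and one of Q, Q′. Each study leaves one confounding path open. For V among these four variables, let s(V) be the sign of the product of the coefficients on the two edges at V. The signs in the following table are derived in section 6.

| Controls | Sign of the bias | Bias if all coefficients and error variances are 1 |
|---|---|---|
| P, Q | s(P′)s(Q′) | 1/3 |
| P, Q′ | s(P′)s(Q) | 1/8 |
| P′, Q | s(P)s(Q′) | 1/5 |
| P′, Q′ | −s(P)s(Q) | −1/6 |

The minus sign arises because Z is a collider on the path left open by the last study. Each bias can have either sign and any size. But the product of the four signs is always −1. So in *every* SEM with this diagram, β lies strictly between the smallest and the largest of the four regression coefficients.

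The example raises the following questions.

(a) How few inconsistent regressions can bracket β, and how near to the middle of a long list can β be forced to lie?

(b) Can a nested list, or the list of all subsets of the controls, bracket β in this way?

(c) Can a weighted mean of inconsistent regressions be consistent?

(d) How hard is it to tell from a diagram whether a list brackets β?

### 2.2. Earlier Work

Complete graphical criteria are known for a single adjustment set (Shpitser et al. 2010, Perković et al. 2018). Ranges of estimates are used in extreme bounds analysis (Leamer 1983, Levine and Renelt 1992), and medians in specification curve analysis (Simonsohn et al. 2020). Del Giudice and Gangestad (2021) and Okubo (2026) illustrate how such summaries can mislead when the list contains bad controls. Su and Henckel (2022) test whether supposedly valid sets agree. Ghosh and Rothenhäusler (2025) give inferences that hold when at least one set in a list is valid. Our concern is with lists in which none is valid.

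Brackets formed from biased estimators are known in other settings. They use reverse regression (Klepper and Leamer 1984), or conditions on the direction of selection in panel data (Ding and Li 2019). Peña (2020) proved that in a singly connected diagram a partial covariance has the same sign for all d-connecting sets, which excludes behavior like that of Figure 1. We know of no earlier treatment of questions (a) to (d) for general path diagrams.

## 3. Linear Structural Equation Models and the Signs of Biases

A **path diagram** G has a vertex set **V**, directed edges, and double-headed edges. It may have directed cycles, and some vertices may be latent. A **SEM with diagram G** is a system $\mathbf V=B\mathbf V+\varepsilon$ in which I − B is invertible and Cov(ε) is positive definite. We require that $B_{vu}\neq0$ exactly when u → v is in G, and that distinct errors $\varepsilon_u,\varepsilon_v$ are correlated exactly when u ↔ v is in G. As in Spirtes et al. (1998), no stability condition is placed on cycles. Only covariances matter below, so we take the errors to be Gaussian.

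Throughout, G contains the edge X → Y, with coefficient β, and G\\{X→Y} is the diagram without that edge. A **control set** is a subset of **V**\\{X,Y}. It is **consistent** if $b_{\mathbf S}=\beta$ in every SEM with diagram G.

A **path** has no repeated vertices and may traverse edges in either direction. A **collider** on a path is an interior vertex at which both adjoining edges have arrowheads. Every vertex counts as its own ancestor. A control set **S** is **open** if X and Y are d-connected given **S** in G\\{X→Y}. That is, some path between them in that diagram has every collider an ancestor of **S** and no non-collider in **S**. We use two results of Spirtes et al. (1998).

• If **S** is not open, the partial correlation ρ(X,Y.**S**) is zero in every SEM with diagram G\\{X→Y} (their Theorem 1).

• If G is acyclic and **S** contains no descendant of Y, then **S** is consistent if and only if it is not open (their section 4.4; see also Pearl 2009, Theorem 5.3.1). We call this the **standard case**.

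A **list** F is a non-empty collection of N distinct control sets. It **brackets** β if

$$\min_{\mathbf S\in F} b_{\mathbf S}\le\beta\le\max_{\mathbf S\in F} b_{\mathbf S}$$

in every SEM with diagram G. Its **imbalance** is the maximum, over those SEMs, of

$$\Big|\sum_{\mathbf S\in F}\operatorname{sgn}(b_{\mathbf S}-\beta)\Big|.$$

Replacing Y by −Y reverses every bias. Hence F brackets β if and only if its imbalance is less than N.

The first theorem limits what any diagram can entail, including diagrams with cycles, correlated errors and latent variables.

**Theorem 1:** If F is a list of N inconsistent control sets in a path diagram G, then in some SEM with diagram G at least (N + √N)/2 of the regressions overshoot. The imbalance is therefore at least √N. It can equal √N only if N is a power of 4.

The second theorem shows that directed acyclic graphs without correlated errors reach this limit.

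**Theorem 2:** (i) For each k ≥ 1 there is a directed acyclic graph with 6k + 1 vertices, and a list of $N=4^k$ control sets, with the following property. In every SEM with that graph all N biases are non-zero, and the number of regressions that overshoot is either (N + √N)/2 or (N − √N)/2.

(ii) For every N there is a directed acyclic graph and a list of N control sets whose biases are always non-zero and whose imbalance is at most 3√N.

The list in (i) has a fixed set of controls and 2k choices between two alternative controls. With k = 10 there are 61 variables and 1,048,576 regressions, all biased. Whatever the parameters, the share that overshoot is 1/2 ± 1/2048.

Theorem 2 concerns the rank of β among the regression coefficients. It does *not* bound the distance from β to their median, since rescaling Y makes any non-zero distance as large as one likes.

## 4. Applications

### 4.1. Nested Lists

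Regression tables often add controls from one column to the next. Pearl (2014) showed that suitable parameters can make an association change sign at each step of such a sequence. However, no diagram can force the bias to change sign.

**Theorem 3:** If $\mathbf S_1\subset\dots\subset\mathbf S_N$ are all open, then in some SEM with diagram G all N regressions overshoot. The SEM can be chosen with any prescribed β ≠ 0 and with all of the biases arbitrarily large.

### 4.2. Lists of Subsets

Let **K** ⊆ **O** be control sets. The members of **K** are always included, and the other members of **O** are optional. Let $\mathbf S^*$ consist of the members of **O** that are ancestors of **K** ∪ {X,Y}.

**Theorem 4:** (i) If $\mathbf S^*$ is open, then for every η > 0 there is a SEM with diagram G in which |β| < η, and yet

$$|b_{\mathbf S}-1|<\eta\quad\text{and}\quad\rho(X,Y.\mathbf S)>1-\eta\qquad\text{whenever }\mathbf K\subseteq\mathbf S\subseteq\mathbf O.$$

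(ii) Suppose **O** = **V**\\{X,Y}, and let F consist of the sets formed by adding at most k optional controls to **K**. If every member of F is open, then in some SEM with diagram G they all overshoot.

The list in (ii) is of the kind used by Levine and Renelt (1992). Its hypothesis allows correlated errors, but not explicit latent variables.

Part (i) also says something about arbitrary lists. Take **K** to be the intersection of a list and **O** its union. In the standard case, if the list brackets β then $\mathbf S^*$ is consistent. So a bracketing list may contain no consistent regression, but one can always be formed from the variables that it uses. In Figure 1, $\mathbf S^*$ = {P, P′, Q, Q′}. Bracketing is therefore useful when only the results of separate studies are available.

The near agreement in (i) cannot be added to Theorem 3. Consider Figure 2.

$$X\xrightarrow{\ a\ }Z_1\xrightarrow{\ m\ }Y,\qquad X\xrightarrow{\ c\ }Z_2\leftrightarrow Y,\qquad X\xrightarrow{\ \beta\ }Y$$

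Figure 2

Put $r=c\,\mathrm{Cov}(\varepsilon_{Z_2},\varepsilon_Y)/\mathrm{Var}(\varepsilon_{Z_2})$. The nested open sets ∅, {Z₂} and {Z₁,Z₂} have biases am, am − r and −r. Hence

$$\beta=b_\varnothing-b_{\{Z_2\}}+b_{\{Z_1,Z_2\}}.$$

If these three regressions nearly agree, they are nearly right.

### 4.3. Means and Arbitrary Lists

The negative weight in the last formula is unavoidable.

**Theorem 5:** If F is a list of inconsistent control sets, and the weights $\lambda_{\mathbf S}$ are positive constants with sum 1, then $\sum\lambda_{\mathbf S}b_{\mathbf S}\neq\beta$ in some SEM with diagram G.

**Theorem 6:** Deciding whether a given list brackets β is coNP-hard, even for directed acyclic graphs in which Y has no children.

### 4.4. Answers to the Questions

(a) Four inconsistent regressions are necessary and sufficient, because (N + √N)/2 > N − 1 when N ≤ 3. For every N, the least possible imbalance lies between √N and 3√N.

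(b) In the standard case, a nested list or a list of all subsets brackets β if and only if one of its members is consistent.

(c) No mean with fixed positive weights is consistent.

(d) The problem is coNP-hard in general. For the list of all subsets in the standard case, one d-separation test decides it.

## 5. Conclusion

A path diagram can entail facts about a list of regressions that it entails about none of them separately. It can force the biases to divide evenly up to a discrepancy of √N, and no more evenly than that. Nested lists and lists of all subsets offer no such protection against confounding. The SEMs in our negative results satisfy strict inequalities, so they occupy open sets of parameter values and cannot be dismissed as exact cancellations.

We have not determined the exact least imbalance for every N, nor whether Theorem 4(ii) extends to diagrams with arbitrary latent variables.

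## 6. Proofs of Main Results

We first express all of the biases in terms of one matrix. We then show that, for suitable parameters, the sign of each bias is determined by a single path. This gives Theorems 1, 5 and 3. Theorem 4 uses a different limit, and Theorems 2 and 6 follow from an exact calculation.

### 6.1. A Formula for the Bias

Form a directed graph D from G\\{X→Y} by replacing each edge u ↔ v with u ← T → v, where T is a new vertex. Spirtes et al. use this replacement in proving their Theorem 2. Let **U** be the vertex set of D.

A **D-matrix** is a real **U** × **U** matrix C with $C_{vu}=0$ unless v = u or u → v is in D. It is **regular** if it is invertible and all of its permitted entries are non-zero. Regular matrices are dense among D-matrices.

Write $c_u$ for the columns of C and $e_u$ for the unit vectors, and put $o=C_{YY}e_Y-c_Y$. Given a control set **S**, we always write **W** = **S** ∪ {X,Y}. Let $\Pi_{\mathbf S}$ be the orthogonal projection onto the orthogonal complement of $\{c_u:u\notin\mathbf W\}$, and put

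$$f_{\mathbf S}=-c_X^{T}\Pi_{\mathbf S}c_Y,\qquad g_{\mathbf S}=\|\Pi_{\mathbf S}c_Y\|^2,\qquad h_{\mathbf S}=o^{T}\Pi_{\mathbf S}c_Y .$$

The projection is continuous in C wherever the columns $c_u$, u ∉ **W**, are linearly independent. Every matrix constructed below has this property. So we can always pass to a nearby regular matrix while preserving finitely many strict inequalities.

**Lemma 1:** For regular C and all but at most one non-zero value of β, there is a SEM M(C,β) with diagram G in which

$$b_{\mathbf S}-\beta=(f_{\mathbf S}+\beta h_{\mathbf S})/g_{\mathbf S}.\tag{1}$$

As β → 0 it tends to a SEM M(C,0) with diagram G\\{X→Y}, in which

$$\rho(X,Y.\mathbf S)=f_{\mathbf S}\big/\big(\|\Pi_{\mathbf S}c_X\|\,\|\Pi_{\mathbf S}c_Y\|\big).\tag{2}$$

If **S** is not open, then $f_{\mathbf S}=0$ for every regular C. If **S** is neither open nor consistent, then $\Pi_{\mathbf S}o\neq0$ for some regular C.

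**Proof.** Obtain C′ from C by replacing $c_X$ with $c_X-\beta C_{YY}e_Y$. Its determinant is affine in β and non-zero at β = 0. When C′ is invertible, let $C'\mathbf U$ be a standard normal vector. Dividing equation v by $C_{vv}$ and absorbing the new vertices T into the errors gives M(C,β).

The inverse covariance matrix of **U** is $C'^TC'$. That of **W** is its Schur complement, with entries $K_{uv}=c_u'^{T}\Pi_{\mathbf S}c'_v$. Now $b_{\mathbf S}=-K_{XY}/K_{YY}$ and $\rho(X,Y.\mathbf S)=-K_{XY}/\sqrt{K_{XX}K_{YY}}$. Since $C_{YY}e_Y=c_Y+o$, these give (1) and (2). If **S** is not open, (2) and Theorem 1 of Spirtes et al. give $f_{\mathbf S}=0$.

A strictly diagonally dominant error covariance matrix Ω is a positive diagonal matrix plus a sum of terms $|\Omega_{uv}|(e_u\pm e_v)(e_u\pm e_v)^T$, one for each edge u ↔ v. So every SEM with diagram G, such an Ω, and small coefficients has the form M(C,β). These SEMs form a non-empty open set of parameters. If $f_{\mathbf S}$ and $\Pi_{\mathbf S}o$ both vanished for all regular C, the bias would vanish on this open set. Being a rational function of the parameters, it would vanish identically, and **S** would be consistent. ∴

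### 6.2. The Path that Determines the Sign

Form a graph H from D as follows. Add vertices X° and Y°. Move the tail of every edge out of X to X°, and the tail of every edge out of Y to Y°. Then add the edges X° → X and Y° → Y.

Let $H_{\mathbf S}$ be H with all edges out of **S** deleted. No edge of $H_{\mathbf S}$ leaves **W**, and no edge enters X° or Y°. Deleting edges in this way, and using walks in place of paths, are familiar devices for d-separation (Darwiche 2009, Koster 2002).

Give each edge e of H a sign $\sigma_e=\pm1$ and a positive length ℓ(e), with the lengths linearly independent over the rationals. Let $\delta_{\mathbf S}(v)$ be the least length of a directed path in $H_{\mathbf S}$ from v to **W**. It is 0 on **W**, and infinite if there is no such path. For a path π from X° to Y° in $H_{\mathbf S}$, define

$$\mathrm{cost}_{\mathbf S}(\pi)=\ell(\pi)+2\sum_{v\text{ a collider on }\pi}\delta_{\mathbf S}(v),\qquad \mathrm{sign}(\pi)=(-1)^{\text{number of colliders on }\pi}\prod_{e\in\pi}\sigma_e .$$

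The sign of a path does not depend on **S**.

**Lemma 2:** If **S** is open, then $H_{\mathbf S}$ has a path of finite cost. Every interior vertex of such a path is an ancestor of **W**.

**Proof.** Take a d-connecting path in G\\{X→Y} and replace its double-headed edges as in D. If it begins with an edge out of X, start it at X° instead. Otherwise put X° → X in front of it. Treat the end at Y in the same way. Members of **S** occur only as colliders, so the resulting path lies in $H_{\mathbf S}$.

Each collider has a directed path in D to **W**. Stopped at its first vertex in **W**, this directed path lies in $H_{\mathbf S}$. So the cost is finite.

For the second claim, start at an interior vertex and follow the arrows along the path. Since no edge enters X° or Y°, we must arrive at a collider, which is an ancestor of **W**. ∴

Given numbers $\theta_e$ on the edges of H, define the D-matrix C(θ) by

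$$c_u=e_u-\sum_{u\to v}\theta_{uv}e_v\ \ (u\neq X,Y),\qquad c_X=\sum_{X^\circ\to v}\theta_{X^\circ v}e_v,\qquad c_Y=\sum_{Y^\circ\to v}\theta_{Y^\circ v}e_v .$$

**Lemma 3:** Let **S** be open, let π be a path of least cost in $H_{\mathbf S}$, and put $\theta_e=\sigma_et^{\ell(e)}$. There is a positive integer n such that, as t → 0⁺,

$$f_{\mathbf S}\sim n\,\mathrm{sign}(\pi)\,t^{\mathrm{cost}_{\mathbf S}(\pi)},\qquad g_{\mathbf S}\sim t^{2\delta_{\mathbf S}(Y^\circ)}.$$

**Proof.** Let Θ be the **U** × **U** matrix with $\Theta_{vu}=\theta_{uv}$ for edges u → v with u ∈ **U**\\**W**, and zeros elsewhere. Let R consist of the rows of $(I-\Theta)^{-1}$ indexed by **W**. For u ∉ **W** we have $c_u=(I-\Theta)e_u$, so $Rc_u=0$. Counting dimensions shows that the rows of R span the range of $\Pi_{\mathbf S}$. Hence $\Pi_{\mathbf S}=R^T(RR^T)^{-1}R$.

A **walk** is like a path, but may repeat vertices and edges. Its weight is the product of the $\theta_e$ along it. The entry $R_{wu}$ is the total weight of the directed walks in $H_{\mathbf S}$ from u to w. The entries of $Rc_X$ and $Rc_Y$ are the corresponding totals from X° and Y°. Also $RR^T=I+E$, where $E_{ww'}$ is the total weight of the walks w ← … ← u → … → w′ with u ∈ **U**\\**W**.

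Since E → 0, we have $g_{\mathbf S}\sim\|Rc_Y\|^2$. The shortest directed walk from Y° to **W** is unique, which gives the second formula.

Call a walk from X° to Y° in $H_{\mathbf S}$ **active** if its interior vertices are in **U** and all of its colliders are in **W**. Counting colliders with repetition, we have

$$f_{\mathbf S}=\sum_{m\ge0}(-1)^{m+1}(Rc_X)^TE^m(Rc_Y)=\sum_{\text{active walks}}(-1)^{\text{number of colliders}}\times\text{weight}.$$

The sums converge absolutely for small t, and only finitely many walks are shorter than any given length.

Two active walks of equal length use each edge equally often, by the independence of the lengths. They also have equally many colliders, since that number is half the number of uses of edges into **W**. So they contribute identical terms. It remains to find a shortest active walk with length $\mathrm{cost}_{\mathbf S}(\pi)$ whose term has the sign of π.

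At each collider v of π outside **W**, insert a detour down a shortest directed path to **W** and back. The result is an active walk of length $\mathrm{cost}_{\mathbf S}(\pi)$. It has as many colliders as π, and each detour uses its edges twice, so its term has the sign of π.

Conversely, take any active walk and erase its loops: on arriving at a vertex, skip to the last occurrence of that vertex. This leaves a path π′, and the skipped stretches do not overlap. Suppose v ∉ **W** is a collider on π′. It is never a collider on the walk, so the stretch skipped at v is non-empty, and it begins and ends with a tail at v. The stretch therefore contains a collider. Its parts before the first collider and after the last are both directed walks from v to **W**, so its length is at least $2\delta_{\mathbf S}(v)$. Hence the walk has length at least $\mathrm{cost}_{\mathbf S}(\pi')\ge\mathrm{cost}_{\mathbf S}(\pi)$. ∴

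The averaging step in the next proof is the standard Parseval bound for Boolean functions (see Rothaus 1976).

**Proof of Theorem 1.** Let F₁ consist of the open members of F and F₂ of the others, with sizes N₁ and N₂. Choose rationally independent lengths for all edges of H except Y° → Y.

For **S** ∈ F₂, the quantity $\|\Pi_{\mathbf S}o\|^2$ is a rational function of θ that does not involve $\theta_{Y^\circ Y}=C_{YY}$. It is not identically zero. This follows from Lemma 1, because rescaling the columns other than $c_X,c_Y$ puts any regular matrix in the form C(θ) without changing $\Pi_{\mathbf S}o$.

The substitution $\theta_e=\sigma_et^{\ell(e)}$ turns distinct monomials into distinct powers of t. So $\|\Pi_{\mathbf S}o\|$ is asymptotic to a positive constant times a power of t, with an exponent that does not depend on σ. Choose ℓ(Y° → Y) larger than all of these exponents, and rationally independent of the other lengths. Then for small t,

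$$h_{\mathbf S}=C_{YY}\,o^T\Pi_{\mathbf S}e_Y-\|\Pi_{\mathbf S}o\|^2\le\|\Pi_{\mathbf S}o\|\big(|C_{YY}|-\|\Pi_{\mathbf S}o\|\big)<0\qquad(\mathbf S\in F_2).$$

For **S** ∈ F₁, fix a path $\pi_{\mathbf S}$ of least cost. It does not depend on σ. Put

$$J(\sigma)=\sum_{\mathbf S\in F_1}\mathrm{sign}(\pi_{\mathbf S}).$$

Given σ, take t small, pass to a nearby regular matrix, and take β negative and small. By Lemma 3 and (1), each member of F₁ has a bias with the sign of $\pi_{\mathbf S}$. Each member of F₂ has $f_{\mathbf S}=0$, and so overshoots. Thus for every σ there is a SEM in which all biases are non-zero and their signs sum to J(σ) + N₂.

Now choose σ uniformly at random. Distinct paths from X° to Y° have distinct edge sets. So the expectation of sign(π)sign(π′) is 1 if π = π′ and 0 otherwise. Hence $\mathbb E[J^2]\ge N_1$, with equality only if the paths $\pi_{\mathbf S}$ are all distinct.

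Reversing the signs of the edges at X° changes J to −J. So some σ has $J(\sigma)\ge\sqrt{N_1}$. In the corresponding SEM the signs sum to at least $\sqrt{N_1}+N_2\ge\sqrt N$, and at least (N + √N)/2 regressions overshoot.

Finally, suppose that the imbalance equals √N and N > 1. Then $\sqrt{N_1}+N_2=\sqrt N$, which forces N₂ = 0. Since |J| ≤ √N and $\mathbb E[J^2]\ge N$, the paths are distinct and |J| always equals √N, which is therefore an integer. If H has m edges, then for any **S** ∈ F,

$$2^m=\sum_\sigma J(\sigma)\,\mathrm{sign}(\pi_{\mathbf S}).$$

Every term on the right is ±√N. So √N divides $2^m$, and N is a power of 4. ∴

**Proof of Theorem 5.** If no member of F is open, they all overshoot in the SEM just constructed. Otherwise consider $\sum_{F_1}\lambda_{\mathbf S}f_{\mathbf S}/g_{\mathbf S}$ as t → 0⁺. By Lemma 3, the term for **S** has the sign of $\pi_{\mathbf S}$ and has exponent $\mathrm{cost}_{\mathbf S}(\pi_{\mathbf S})-2\delta_{\mathbf S}(Y^\circ)$.

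This exponent is an integer combination of the lengths, with odd coefficients on exactly the edges of $\pi_{\mathbf S}$. So terms with the same exponent have the same path, and hence the same sign. The leading terms cannot cancel, and the sum is non-zero for small t. Pass to a nearby regular matrix and apply (1) with β small. ∴

**Proof of Theorem 3.** Write $H_j$ and $\mathbf W_j$ for the graph and the set belonging to $\mathbf S_j$. Let $\mathbf A_j$ be the set of ancestors of $\mathbf W_j$ in D. Order **U** by listing $\mathbf A_1$, then $\mathbf A_2\setminus\mathbf A_1$, and so on, with any remaining vertices last. Within the j-th group, order the vertices by the least number of edges on a directed path to $\mathbf W_j$.

Every v in $\mathbf A_j\setminus\mathbf W_j$ then has a child that comes earlier in the order. By repeating this step we obtain:

(∗) Every v in $\mathbf A_j$ has a directed path in $H_j$ to $\mathbf W_j$, possibly empty, all of whose edges have heads earlier than v.

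Order the edges of H by their heads, breaking ties arbitrarily. Choose rationally independent lengths, each more than 2|**U**| + 1 times the sum of the earlier ones. Let $\pi_j$ be the unique path of least *length* from X° to Y° in $H_j$. We show that it also has least cost.

By Lemma 2, some path from X° to Y° in $H_j$ has the heads of all its edges in $\mathbf A_j$. Any edge with its head outside $\mathbf A_j$ is longer than that whole path. So the edges of $\pi_j$ also have their heads in $\mathbf A_j$.

Let π be another path from X° to Y° in $H_j$. Let e be the longest edge that lies on exactly one of π and $\pi_j$. It lies on π, because $\pi_j$ is shorter. Let Λ be the total length of the edges of H that precede e. Then $\ell(\pi)-\ell(\pi_j)\ge\ell(e)-\Lambda$.

A collider v on $\pi_j$ that is not a collider on π is the head of an edge lying on $\pi_j$ but not on π. That edge precedes e, so (∗) gives $\delta_{\mathbf S_j}(v)\le\Lambda$. Therefore

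$$\mathrm{cost}_{\mathbf S_j}(\pi)-\mathrm{cost}_{\mathbf S_j}(\pi_j)\ge\ell(e)-(2|\mathbf U|+1)\Lambda>0 .$$

We now choose the signs, working backwards from j = N. First make $\mathrm{sign}(\pi_N)=1$. Suppose that $\pi_{j+1},\dots,\pi_N$ all have sign 1. If $\pi_j$ lies in $H_{j+1}$, it is the shortest path there too, and so equals $\pi_{j+1}$. Otherwise it has an edge that is absent from $H_{j+1}$, and hence from every later path. Choose the sign of that edge so that $\mathrm{sign}(\pi_j)=1$.

By Lemma 3 there is now a regular C with $f_{\mathbf S_j}>0$ for all j. Given β ≠ 0, take M(C, β/λ) and multiply Y by λ. The coefficient of X → Y becomes β, and the biases become $(\lambda f_{\mathbf S_j}+\beta h_{\mathbf S_j})/g_{\mathbf S_j}$. These tend to +∞ with λ. ∴

### 6.3. Lists of Subsets

The construction here makes disturbances cancel along a path. Evans (2021) uses cancellation of this kind to make two non-adjacent variables equal. The path in part (i) is a form of the inducing path of Verma and Pearl (1990).

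Let $\mathbf W_0=\mathbf K\cup\{X,Y\}$, and let **A** be its set of ancestors in D. The **incidence graph** has a **row** for each vertex of **A** and a **column** for each vertex of **A**\\**K**. Column u is adjacent to row v if v = u or u → v is in D.

**Lemma 4:** If **K** ⊆ **S** ⊆ **A** and **S** is open, then the incidence graph has a path from column X to column Y that avoids the columns in **S**.

**Proof.** The path in Lemma 2 has its interior vertices in **A**. Replace each edge u → v on it by the edge between column u and row v, reading X° and Y° as columns X and Y. Where the path has one head and one tail at v, join row v to column v. No edge of $H_{\mathbf S}$ has its tail in **S**, so no column in **S** is used. ∴

**Lemma 5:** To some of the columns u ≠ X,Y assign a **link**, meaning a pair of rows adjacent to u. Let x and y be vectors supported on the rows adjacent to columns X and Y respectively. Then there are D-matrices C(t), with $c_X=-x$ and $c_Y=y$, such that the following hold for every control set **S** ⊇ **K**.

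(a) The columns $c_u$, u ∉ **W**, are independent for small t > 0.

(b) As t → 0⁺, the restriction of $\Pi_{\mathbf S}$ to $\mathbb R^{\mathbf A}$ tends to the operator that averages over the blocks of some partition of **A**.

(c) The two rows of each link with u ∉ **S** lie in the same block.

In particular, writing x(Γ) for the sum of x over a block Γ,

$$f_{\mathbf S}\to\sum_\Gamma x(\Gamma)\,y(\Gamma)/|\Gamma| .\tag{3}$$

**Proof.** For u in $\mathbf A\setminus\mathbf W_0$, put $d_u=e_i-e_j$ if u has the link {i,j}, and $d_u=0$ if it has none. Choose a child r(u) on a directed path from u to $\mathbf W_0$ with the fewest edges. Choose distinct powers of two $n_u$, and set

$$c_u=d_u+t^{n_u}(e_u-e_{r(u)}).$$

For u ∈ **K** or u ∉ **A**, set $c_u=e_u$. The columns with u ∉ **A** are orthogonal to $\mathbb R^{\mathbf A}$, so they do not affect projections within it.

Expand the exterior product of the columns $c_u$ with u ∈ **A**\\**W**. Its terms carry distinct powers of t. The term that takes $e_u-e_{r(u)}$ from every column is non-zero, because the edges u → r(u) form a forest. This proves (a).

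The non-zero term of lowest order is a product of vectors of the form $e_i-e_j$. So the span of the columns converges to the span L of those vectors. Take the blocks to be the connected components of the graph on **A** formed by these pairs {i,j}. Then L consists of the vectors that sum to zero on every block, which proves (b). For u ∈ **A**\\**W**, the space L contains $d_u=\lim c_u$, which proves (c). ∴

**Proof of Theorem 4.** (i) We have $\mathbf S^*=\mathbf O\cap\mathbf A$. By Lemma 4 there is a path from column X to column Y that uses no column in **O**. Give each interior column on this path the link formed by its two neighbors on the path. Let x and y be the unit vectors of the first and last rows.

For each **S** between **K** and **O**, Lemma 5 puts these two rows in one block Γ. So $f_{\mathbf S}$, $g_{\mathbf S}$ and $\|\Pi_{\mathbf S}c_X\|^2$ all tend to 1/|Γ|. Take t small, pass to a nearby regular matrix, and take β small. The claim follows from (1) and (2).

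(ii) By Lemma 4, no set of at most k optional columns separates column X from column Y. Give the optional columns capacity 1, and all other nodes unlimited capacity. The max-flow min-cut theorem gives k + 1 paths, not necessarily distinct, of which no two share an optional column.

Any other interior column is one of the new vertices T. Row T is adjacent only to column T, so every path through column T uses the rows of its two children. We can therefore assign links along all k + 1 paths without conflict.

Let x be the sum of the unit vectors of the first rows of the paths, and y the corresponding sum for the last rows. Every term in (3) is non-negative. Each **S** ∈ F misses the columns of some path, so at least one term is positive. Hence $f_{\mathbf S}>0$ throughout F for small t, and we finish as in (i). ∴

### 6.4. Lists that Bracket

A **star** has a center Z and a set of **ports**, all with independent errors. An **inward** port has no parents and is a parent of Z. An **outward** port has Z as its only parent. The parents of Z are exactly the inward ports. Let $a_P$ be the coefficient on the edge between a port P and Z.

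The next lemma is a simple case of the sign calculations for singly connected diagrams (Peña 2020).

**Lemma 6:** In a star with at least one outward port, the covariance of two ports P and Q, given all the other ports, has the sign of $-a_Pa_Q$ if both are inward, and the sign of $a_Pa_Q$ otherwise.

**Proof.** Write $v_Z,v_P$ for the error variances. Put $w_P=a_P/v_Z$ for inward ports and $w_P=a_P/v_P$ for outward ports. In the inverse covariance matrix of the star, the (Z,Z) entry is

$$\kappa=1/v_Z+\sum_{P\text{ outward}}a_P^2/v_P>1/v_Z .$$

The (Z,P) entry is $-w_P$. The (P,Q) entry is $v_Zw_Pw_Q$ if both ports are inward, and 0 otherwise.

After Z is marginalized, the (P,Q) entry becomes $(v_Z-1/\kappa)w_Pw_Q$ in the first case and $-w_Pw_Q/\kappa$ in the second. The partial covariance has the opposite sign to this entry. ∴

In the constructions below, each port has exactly one further edge, directed to a vertex outside the stars. As in section 2.1, s(P) is the sign of the product of the two coefficients at P.

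The pattern of signs in the next proof is the inner-product bent function (Rothaus 1976). For k = 1 it is the pattern in the inequality of Clauser et al. (1969).

**Proof of Theorem 2.** (i) Take vertices $L_0=X,L_1,\dots,L_k=Y$ and the edge X → Y. For i = 1,…,k add the edges

$$L_{i-1}\leftarrow P_i\rightarrow Z_i\leftarrow Q_i\rightarrow L_i,\qquad L_{i-1}\leftarrow P'_i\leftarrow Z_i\rightarrow Q'_i\rightarrow L_i .$$

Call this graph $G_k$. Each member of the list consists of $L_1,\dots,L_{k-1}$ together with, for every i, one of $P_i,P'_i$ and one of $Q_i,Q'_i$.

Fix a member **S**, and condition first on the ports in **S**. The k stars remain independent of one another and of the errors of the $L_i$. So the conditional covariance matrix of $(L_0,\dots,L_{k-1},Y-\beta X)$ is positive definite and tridiagonal. Let $\gamma_1,\dots,\gamma_k$ be its successive off-diagonal entries.

The entry $\gamma_i$ is the partial covariance of the two omitted ports of star i, multiplied by their coefficients in the equations for $L_{i-1}$ and $L_i$. By Lemma 6, its signs under the four choices of controls at star i are

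$$s(P'_i)s(Q'_i),\qquad s(P'_i)s(Q_i),\qquad s(P_i)s(Q'_i),\qquad -s(P_i)s(Q_i).$$

These four signs have product −1, so their sum is ±2.

The corner entry of the inverse of the tridiagonal matrix is $(-1)^k\gamma_1\cdots\gamma_k$ divided by a positive determinant. So Cov(X, Y − βX | **S**), and with it the bias, has the sign of $(-1)^{k-1}\gamma_1\cdots\gamma_k$. In particular the bias is non-zero. The sum of these signs over the list factors over the k stars, and equals $\pm2^k=\pm\sqrt N$.

(ii) Let $G_0$ consist of X ← P → Y and X → Y, with the list {∅}. Write $N=\sum_j m_j4^j$ with $0\le m_j\le3$. Take $m_j$ copies of $G_j$, with all copies sharing only X, Y and the edge X → Y. Extend each control set of each copy by all vertices of the other copies except X and Y. This gives N distinct sets.

The added controls remove the contributions of the other copies to X and Y − βX, and are independent of the remaining errors. So the signs for a copy of $G_j$ still sum to $\pm2^j$, and the imbalance is at most $\sum_jm_j2^j$. Finally,

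$$\Big(\sum_jm_j2^j\Big)^2=\sum_jm_j^24^j+2\sum_jm_j2^j\sum_{i<j}m_i2^i\le3N+6N .\quad\therefore$$

**Proof of Theorem 6.** Take an instance of 3-SAT with three distinct variables in each clause. Start with the edge X → Y. For each variable j, make a star with an inward port $P_j\to X$ and an outward port $P'_j\to X$. For each occurrence α of j, add to this star a port $Q_\alpha\to Y$. This port is outward if the occurrence is unnegated, and inward if it is negated.

The list has two kinds of members.

• For each occurrence α of a variable j, control for all ports except $P_j$ and $Q_\alpha$.

• For each clause, control for all ports except the three pairs $P'_j,Q_\alpha$ belonging to its occurrences.

The stars are independent, so Cov(X, Y − βX | **S**) is a sum with one term for each omitted pair. By Lemma 6, a regression of the first kind overshoots exactly when $s(Q_\alpha)=s(P_j)$ if α is unnegated, and exactly when $s(Q_\alpha)=-s(P_j)$ if α is negated. For a regression of the second kind, the three terms have the signs $s(P'_j)s(Q_\alpha)$.

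Call j true when $s(P_j)=s(P'_j)$. If every regression of the first kind overshoots, a term for a clause is positive exactly when its literal is true. So if all of the regressions overshoot, every clause has a true literal.

Conversely, given a satisfying assignment, choose coefficients whose signs represent it and make every regression of the first kind overshoot. Then shrink the coefficient of $Q_\alpha\to Y$ toward zero for each false literal. This shrinks the negative terms, leaves the positive terms for the clauses unchanged, and alters the sign of no term. Eventually every regression overshoots.

Hence the list brackets β if and only if the formula is unsatisfiable. The graph and the list can be constructed in polynomial time. ∴
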